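\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LF}{L^2_{\mathbb F}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hR}{\widehat R}
\newcommand{\hG}{\widehat G}
\newcommand{\hJ}{\widehat J}
\newcommand{\tR}{\widetilde R}

\title{\bf Scalar Linear-Quadratic Control under Inside Information:\\ A Proof by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We give a short, self-contained proof of the theorem of Ye and Shi on scalar \textit{linear-quadratic} (LQ) control under inside information. One orthogonal projection and the conditional Cauchy--Schwarz inequality produce a bounded solution of the \textit{stochastic Riccati equation} (SRE), together with the optimal feedback and the optimal value. The inside information is assumed to have a conditional density which, at each point, is a positive, continuous, bounded process with a finite negative moment. This includes the Gaussian case. Uniqueness of the bounded Riccati solution with bounded inverse effective weight is proved under Ye and Shi's hypothesis that the weighted control cost is uniformly positive. The feedback attains the supremum over their admissible controls. An example shows that it need not satisfy their moment condition, in which case no admissible control attains the supremum.

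\vspace{2mm}
\noindent{\bf Keywords:}\quad Inside information, linear-quadratic control, stochastic Riccati equation, orthogonal projection, forward integral

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 49N10, 60H10

\section{Introduction}

An insider is a controller who knows from the start a random variable $Y$ that depends on future noise. Pikovsky and Karatzas \cite{PK} studied the investment problem of such an agent by enlarging the filtration. Biagini and \O ksendal \cite{BO} formulated it with the forward integral of Russo and Vallois. Draouil and \O ksendal \cite{DO} used the Donsker delta function of $Y$ to replace an insider problem by a family of adapted problems, one for each value $y$ of $Y$.

Ye and Shi \cite{YS} applied this reduction to the scalar LQ problem. Their Theorem 4.1 assumes that the control weight $\hR$ of the reduced problem is uniformly positive. It asserts that the associated SRE is uniquely solvable, and that the solution gives the optimal feedback and the optimal value. Their proof completes a square. The difficult part, solvability of the SRE, is quoted from Sun et al. \cite{SXY}.

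There are three established approaches to that part. The first approximates the generator. Kohlmann and Tang \cite{KT} pass to the limit in a monotone sequence of Lipschitz \textit{backward stochastic differential equations} (BSDEs), while Hu and Zhou \cite{HZ} truncate and invoke Kobylanski's theory of quadratic BSDEs \cite{K}; see also Huang et al. \cite{HSWZ}. The second, due to Tang \cite{T15}, combines dynamic programming, the Doob--Meyer decomposition and inverse flows. Zhang et al. \cite{ZYM} have extended it to degenerate weights. The third, developed by Tang \cite{T03} and Sun et al. \cite{SXY}, solves the stochastic Hamilton system, proves that the optimal state is invertible, and divides the adjoint process by it. These works cover more general systems than the one considered here.

Our proof is closest to the third approach. The quotient and the a priori estimate for its martingale part go back to \cite{T03}, and the Hilbert space treatment of the optimal control to Bismut \cite{Bi}. The simplification is that the whole construction rests on one identity,
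\[
\langle \bar z,z\rangle_t=p(t)x(t).
\]
Here $\bar z=(\bar x,\bar u)$ is the state-control pair of least cost, $z=(x,u)$ is a test pair, and $\langle\cdot,\cdot\rangle_t$ is the bilinear form of the conditional cost after time $t$. The identity expresses orthogonality. The Cauchy--Schwarz inequality turns it into $0\le p/\bar x\le c$. The two test controls $u\equiv0$ and $u\equiv1$ turn it into the SRE for $p/\bar x$, and at $t=0$ it gives optimality and the value. We minimize only at time zero, and we need no value flow, dynamic programming, approximating equations or existence theorem for BSDEs. Apart from textbook It\^o calculus, we use only that the forward integral extends the It\^o integral.

The construction does not need a uniform lower bound on $\hR$. This is useful because that bound fails for the Gaussian information of \cite{YS} unless $Y$ is independent of the noise on the control interval. We use the bound only for uniqueness of the Riccati solution, boundedness of the inverse effective weight, and square integrability of the feedback for fixed $y$.

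Section 2 states the assumptions and reduces the problem to an adapted one. Section 3 proves the theorem. Section 4 gives an example concerning the admissible class, and Section 5 concludes.

\section{Preliminaries and problem statement}

Let $0<T<T_0$, let $W$ be a real Brownian motion on $(\Omega,\F,\mathbb P)$, and let $\mathbb F=\{\F_t\}$ be its augmented filtration. We write $\LF$ and $L^\infty_{\mathbb F}$ for the square integrable and the bounded progressive processes on $[0,T]$. A \textit{field} is a function $\psi(t,\omega,y)$ that is measurable for the product of the progressive $\sigma$-algebra and $\mathcal B(\R)$. The letters $c,c_1,c_2$ denote positive constants, which may depend on $y$.

\subsection{Preliminaries}

The forward integral $\int_0^t\sigma\,d^-W$ is the limit in probability, uniformly in $t$, of
\begin{equation}\label{fw}
\int_0^t\sigma(s)\frac{W((s+\varepsilon)\wedge t)-W(s)}{\varepsilon}\,ds,\qquad \varepsilon\downarrow0.
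\end{equation}
If $\sigma$ is progressive for a filtration in which $W$ is a Brownian motion, and $\int_0^T\sigma^2dt<\infty$ a.s., then this limit exists and is the It\^o integral \cite{RV}. Indeed, \eqref{fw} is then the It\^o integral of $\varepsilon^{-1}\int_{(s-\varepsilon)^+}^s\sigma(r)dr$, which tends to $\sigma$ in $L^2(0,T)$ a.s.

The inside information is a real $\F_{T_0}$-measurable random variable $Y$. Its Donsker delta function $\delta_Y$ enters the LQ problem of \cite{YS} in two ways: $\int_\R\psi(y)\delta_Y(y)dy$ stands for $\psi(Y)$, and $\E[\delta_Y(y)|\F_t]$ is the conditional density of $Y$. We work with this density directly.

\smallskip
\textbf{(A1)} There is a field $M>0$ such that $\mathbb P(Y\in dy\,|\,\F_t)=M(t,y)dy$ for $t\le T$. For each $y$, the process $M(\cdot,y)$ is continuous and bounded, and $\E\int_0^TM(t,y)^{-1/k}dt<\infty$ for some integer $k=k(y)\ge1$.

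\begin{Remark}
The moment condition is automatic if $M(\cdot,y)$ is bounded away from zero, as the hypothesis of \cite[Theorem 4.1]{YS} requires. Assumption (A1) also holds for $Y=\int_0^{T_0}\varphi\,dW$, where $\varphi\in L^2(0,T_0)$ is deterministic and $s(t):=\int_t^{T_0}\varphi^2dr$ satisfies $s(T)>0$. In this Gaussian case
\[
M(t,y)=\frac1{\sqrt{2\pi s(t)}}\exp\Big\{-\frac{(y-\int_0^t\varphi\,dW)^2}{2s(t)}\Big\},
\]
and any $k>s(0)/s(T)$ will do.
\end{Remark}

\subsection{Problem statement}

The state and the performance functional are
\begin{gather}
d^-X=\big(AX+Bu(t,Y)\big)dt+\big(CX+Du(t,Y)\big)d^-W,\qquad X(0)=x_0,\label{state}\\
J(u)=-\frac12\E\Big[\int_0^T\big(QX^2+Ru(t,Y)^2\big)dt+GX(T)^2\Big].
\end{gather}
The coefficients satisfy assumption (H2) of \cite{YS}, namely:

\smallskip
\textbf{(A2)} The functions $A,B,C,D,Q,R:[0,T]\to\R$ are deterministic and continuous, $Q\ge0$, $R>0$, and $G\ge0$ is a constant.

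\smallskip
Let $\U$ be the set of fields $u$ with $\sup_t\E|u(t,Y)|^i<\infty$ for every $i\ge1$.

\smallskip
\noindent\textbf{Problem (LQ-II)}\quad Determine $\sup_{u\in\U}J(u)$ and the control that attains this value.

\smallskip
For fixed $y$ put $\hQ=QM(\cdot,y)$, $\hR=RM(\cdot,y)$ and $\hG=GM(T,y)$. The $y$-parameterized problem is given by
\begin{gather}
dx=(Ax+Bu)dt+(Cx+Du)dW,\qquad x(0)=x_0,\label{ystate}\\
\hJ_y(u)=-\frac12\E\Big[\int_0^T\big(\hQ x^2+\hR u^2\big)dt+\hG x(T)^2\Big].
\end{gather}
The two problems are linked by the decoupling change of measure, a standard tool for initially enlarged filtrations; see \cite{Ja} and the exposition in \cite{GJ}.

\begin{mylem}\label{transfer}
Assume (A1) and (A2), and let $u$ be a field with $\int_0^Tu(t,Y)^2dt<\infty$ a.s. Then \eqref{state} has exactly one continuous solution of the form $X(t)=x(t,Y)$ with $x$ a field. For a.e.\ $y$, $x(\cdot,y)$ solves \eqref{ystate} with control $u(\cdot,y)$, and
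\begin{equation}\label{disint}
J(u)=\int_\R\hJ_y(u(\cdot,y))\,dy.
\end{equation}
\end{mylem}

\begin{proof}
The law of $(\omega,Y)$ on $\F_T\otimes\mathcal B(\R)$ is $M(T,y)\mathbb P(d\omega)dy$. It is equivalent to $\mu=\mathbb P\otimes\mathcal N(0,1)$, and equivalent measures have the same limits in probability. Hence $x(t,Y)$ solves \eqref{state} if and only if $x(t,y)$ solves the same forward equation on $(\Omega\times\R,\mu)$. On that space $W$ is a Brownian motion for $\{\F_t\otimes\mathcal B(\R)\}$, so the equation is a linear It\^o equation and has a unique solution. Taking a $\mu$-a.s.\ convergent subsequence in \eqref{fw} and using Fubini's theorem gives \eqref{ystate} for a.e.\ $y$. Finally, \eqref{disint} follows from $\E\psi(t,Y)=\int_\R\E[\psi(t,y)M(t,y)]dy$, which holds for fields $\psi\ge0$.
\end{proof}

\section{LQ case under inside information}

Assume (A1) and (A2), and fix $y$. The weights $\hQ,\hR,\hG$ are bounded, and $\min_t\hR(t)>0$ a.s. For processes $P,\Lambda$ write
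\[
L=(2A+C^2)P+2C\Lambda+\hQ,\quad S=BP+D(CP+\Lambda),\quad \tR=\hR+D^2P,\quad K=-S/\tR .
\]
We call $\tR$ the effective weight. The SRE of \cite{YS} is
\begin{equation}\label{SRE}
dP=-\big(L-S^2/\tR\big)dt+\Lambda\,dW,\qquad P(T)=\hG .
\end{equation}

A \textit{pair} $z=(x,u)$ consists of a progressive $u$ with $\int_0^Tu^2dt<\infty$ a.s.\ and a solution $x$ of the equation in \eqref{ystate}, with any deterministic initial value. Let $\Z_a$ be the set of pairs with $x(0)=a$ and $u\in\LF$. Such pairs satisfy the usual estimate $\E\sup_tx^2\le c\,(a^2+\E\int_0^Tu^2dt)$. If $\kappa$ is progressive and $\int_0^T\kappa^2dt<\infty$ a.s., the feedback $u=\kappa x$ with $x(0)=1$ produces the unique state
\[
\mathcal E^\kappa(t)=\exp\Big\{\int_0^t\Big(A+B\kappa-\tfrac12(C+D\kappa)^2\Big)ds+\int_0^t(C+D\kappa)dW\Big\}>0 .
\]
Put $\Phi=\mathcal E^0$ and $z^0=(\Phi,0)$. Then $\E[\Phi(s)^2|\F_t]\le c\,\Phi(t)^2$ for $s\ge t$, and every pair satisfies
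\begin{equation}\label{voc}
x(t)=\Phi(t)\Big[x(0)+\int_0^t\Phi^{-1}(B-CD)u\,ds+\int_0^t\Phi^{-1}Du\,dW\Big].
\end{equation}
For pairs $z,z'$ of finite cost define $\ell(z,z')=\hQ xx'+\hR uu'$ and
\[
\langle z,z'\rangle_t=\E\Big[\int_t^T\ell(z,z')ds+\hG x(T)x'(T)\,\Big|\,\F_t\Big],\qquad \|z\|^2=\langle z,z\rangle_0 .
\]
If $dP=-Fdt+\Lambda dW$, the product rule shows that the drift of $Pxx'+\int_0^\cdot\ell(z,z')ds$, for any two pairs, is
\begin{equation}\label{drift}
(L-F)xx'+S(xu'+ux')+\tR uu'.
\end{equation}

We first construct the pair of least cost.

\begin{mylem}\label{proj}
There are a pair $\bar z=(\bar x,\bar u)$, with $\bar x(0)=1$ and $\|\bar z\|=\inf_{\Z_1}\|z\|$, and an It\^o process $p$ such that
\begin{equation}\label{key}
\langle\bar z,z\rangle_t=p(t)x(t)\qquad\text{for all }z\in\textstyle\bigcup_a\Z_a\text{ and for }z=\bar z.
\end{equation}
Moreover, $p^2\le c\,p\bar x$ on $[0,T]$.
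\end{mylem}

\begin{proof}
A minimizing sequence $z_n=(x_n,u_n)$ in $\Z_1$ is Cauchy by the parallelogram law, so $u_n$ has a limit $\bar u$ in $L^2(\hR\,dt\,d\mathbb P)$. Since $\min_t\hR>0$, we have $\int_0^T|u_n-\bar u|^2dt\to0$ in probability. By \eqref{voc}, $x_n$ converges uniformly in probability to the state $\bar x$ of $\bar u$, and Fatou's lemma gives $\|z_n-\bar z\|\to0$. Thus $\bar z$ is the point of least norm in the closure of $\Z_1$, and so it is orthogonal to $\Z_0$.

Put $p(t)=\langle\bar z,z^0\rangle_t/\Phi(t)$. This is an It\^o process by the martingale representation theorem. If $z\in\Z_a$ and $\Gamma\in\F_t$, then
\[
\mathbf 1_\Gamma\mathbf 1_{[t,T]}\Big(z-\frac{x(t)}{\Phi(t)}z^0\Big)\in\Z_0 .
\]
Orthogonality gives $\E[\mathbf 1_\Gamma(\langle\bar z,z\rangle_t-p(t)x(t))]=0$, which is \eqref{key}. Taking $z=z_n$ and letting $n\to\infty$ gives the case $z=\bar z$. By the conditional Cauchy--Schwarz inequality,
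\[
p(t)^2\Phi(t)^2=\langle\bar z,z^0\rangle_t^2\le\langle\bar z,\bar z\rangle_t\,\langle z^0,z^0\rangle_t\le c\,p(t)\bar x(t)\Phi(t)^2 .
\]
By continuity, almost surely this holds for all $t$.
\end{proof}

\begin{mylem}\label{ratio}
The state $\bar x$ is strictly positive on $[0,T]$. The quotient $P=p/\bar x$ takes values in $[0,c]$ and solves \eqref{SRE} with some $\Lambda\in\LF$. Moreover, $\bar u=K\bar x$ and $\int_0^TK^2dt<\infty$ a.s.
\end{mylem}

\begin{proof}
Let $\tau_n=\inf\{t:\bar x(t)\le1/n\}\wedge T$ and $\tau=\sup_n\tau_n$. On each $[0,\tau_n]$ the quotient is an It\^o process, say $dP=-Fdt+\Lambda dW$. Lemma \ref{proj} gives $P^2\le cP$, so $0\le P\le c$ and $\tR\ge\hR$.

By \eqref{key}, $P\bar xx+\int_0^\cdot\ell(\bar z,z)ds$ has no drift for any $z\in\Z_1$. Apply \eqref{drift}, first with $z=z^0$ and then with the control $u\equiv1$. This gives
\[
(L-F)\bar x+S\bar u=0,\qquad S\bar x+\tR\bar u=0 .
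\]
Hence $\bar u=K\bar x$ and $F=L-S^2/\tR=L-\tR K^2$ before $\tau$.

Since $|L|\le c_1(1+|\Lambda|)$, the drift of the bounded process $(1+P)^2$ is
\[
2(1+P)(\tR K^2-L)+\Lambda^2\ \ge\ 2\hR K^2+\tfrac12\Lambda^2-c_2 .
\]
Localizing, taking expectations and letting $n\to\infty$, we obtain
\[
\E\int_0^\tau\big(\hR K^2+\Lambda^2\big)dt<\infty .
\]
Therefore $\kappa=K\mathbf 1_{[0,\tau)}$ satisfies $\int_0^T\kappa^2dt<\infty$ a.s., and $\bar x=\mathcal E^\kappa$ on every $[0,\tau_n]$. Once $1/n<\min_{[0,T]}\mathcal E^\kappa$, we have $\bar x(\tau_n)>1/n$, which forces $\tau_n=T$. So all of the above holds on $[0,T]$. Finally, $p(T)=\hG\bar x(T)$ by the definition of $p$.
\end{proof}

We can now state and prove the theorem.

\begin{mythm}\label{main}
Let (A1) and (A2) hold.
\begin{enumerate}
\item[(i)] For each $y$, equation \eqref{SRE} has a solution $(P,\Lambda)\in L^\infty_{\mathbb F}\times\LF$ with $P\ge0$, given by Lemma \ref{ratio}. If $\hR\ge\delta$ for a constant $\delta=\delta(y)>0$, then $\tR^{-1}$ is bounded, and this is the only solution with $P$ and $\tR^{-1}$ bounded.
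\item[(ii)] For each $y$, the feedback
\[
u^*=-\tR^{-1}\big[BP+D(CP+\Lambda)\big]x^*
\]
determines a unique solution $x^*$ of \eqref{ystate}, and
\[
\hJ_y(u^*)=\sup_{u\in\LF}\hJ_y(u)=-\tfrac12P(0)x_0^2 .
\]
If $\hR\ge\delta$, then $u^*$ belongs to $\LF$ and is the unique maximizer there.
\item[(iii)] There is a field $u^*$ that agrees with this feedback for a.e.\ $y$. The insider control $u^*(t,Y)=\int_\R u^*(t,y)\delta_Y(y)dy$ is square integrable and satisfies $J(u^*)=\sup_{\U}J$. Moreover,
\begin{equation}\label{gap}
J(u^*)-J(u)\ge\frac12\,\E\int_0^TR(t)\,|u(t,Y)-u^*(t,Y)|^2dt,\qquad u\in\U .
\end{equation}
In particular, every maximizing sequence in $\U$ converges to $u^*(\cdot,Y)$ in $L^2(dt\,d\mathbb P)$, and any maximizer in $\U$ equals it.
\end{enumerate}
\end{mythm}

\begin{proof}
(i) Existence is Lemma \ref{ratio}. Suppose $\hR\ge\delta$. Then $\tR\ge\delta$, and $\bar z\in\Z_1$ because $\|\bar z\|<\infty$. Let $(P',\Lambda')$ be another solution with $P'$ and $1/\tR'$ bounded, and mark the associated quantities by primes.

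We first check that $\eta=\max(-P',0)$ vanishes. As $\hQ\ge0$, the generator $F'=L'-S'^2/\tR'$ is at least $-c_1(|P'|+|\Lambda'|+\Lambda'^2)$. As $\eta$ is bounded, it follows that $\eta F'\ge-c_2(\eta^2+\Lambda'^2)$. For an integer $n\ge2c_2+3$, the drift of $\eta^n$ is therefore
\[
n\eta^{n-2}\Big(\eta F'+\frac{n-1}2\Lambda'^2\Big)\ge-nc_2\eta^n .
\]
So $e^{nc_2t}\eta^n$ is a bounded nonnegative submartingale that vanishes at $T$. Hence $P'\ge0$.

Let $x'=\mathcal E^{K'}$ and $z'=(x',K'x')$. By \eqref{drift}, $P'x'x+\int_0^\cdot\ell(z',z)ds$ is a local martingale for every pair $z$. For $z=z'$ it is nonnegative, so $\|z'\|^2\le P'(0)$ and $z'\in\Z_1$; this step is as in \cite[Section 5]{T15}. Now take $z=\bar z$ and subtract $P\bar xx'+\int_0^\cdot\ell(\bar z,z')ds$, which is a martingale by \eqref{key}. The difference $(P'-P)\bar xx'$ is a local martingale that vanishes at $T$. It is dominated by a multiple of $\sup_t\bar x\cdot\sup_tx'\in L^1$, so it is identically zero. Since $\bar xx'>0$, we get $P'=P$, and then $\Lambda'=\Lambda$.

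(ii) The closed-loop state is $x_0\mathcal E^K=x_0\bar x$, so $z^*=(x^*,u^*)=x_0\bar z$. For $z=(x,u)\in\Z_{x_0}$, identity \eqref{key} at $t=0$ gives $\langle z^*,z\rangle_0=\|z^*\|^2=P(0)x_0^2$. Hence
\begin{equation}\label{pyth}
\hJ_y(u^*)-\hJ_y(u)=\tfrac12\|z-z^*\|^2\ge\tfrac12\,\E\int_0^T\hR\,|u-u^*|^2dt .
\end{equation}
The pairs $x_0z_n$ from the proof of Lemma \ref{proj} make the left side tend to zero. If $\hR\ge\delta$, then $u^*=x_0\bar u\in\LF$. This proves (ii).

(iii) Choose bounded processes $v_1=0,v_2,\dots$ that are dense in $\LF$. Let $w_n(\cdot,y)$ be the first of $v_1,\dots,v_n$ at which $\hJ_y$ is largest. Then $w_n$ is a bounded field, so $w_n\in\U$. Since $\hJ_y$ is continuous on $\LF$, the gap $\hJ_y(u^*)-\hJ_y(w_n)$ decreases to zero for each $y$. It is at most $-\hJ_y(0)$, which is integrable in $y$ by \eqref{disint}. Its integral therefore tends to zero. By \eqref{pyth}, $w_n$ is Cauchy in $L^2(\hR\,dt\,d\mathbb P\,dy)$, and its limit is a field that agrees with the feedback for a.e.\ $y$. Thus $u^*(\cdot,Y)$ is square integrable, and \eqref{disint} gives $J(w_n)\to J(u^*)$.

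Now let $u\in\U$. For a.e.\ $y$ we have $\E\int_0^T|u(t,y)|^iM(t,y)dt<\infty$ for all $i$. The pointwise inequality $u^2\le M^{-1/k}+u^{2k+2}M$ then shows that $u(\cdot,y)\in\LF$. Integrating \eqref{pyth} in $y$ gives \eqref{gap}, and hence $J(u^*)=\sup_\U J$.
\end{proof}

\begin{Remark}
The case $\hR\ge\delta$ is \cite[Theorem 4.1]{YS}, where the solution class is the one fixed in Remark 4.1 of that paper. Optimality is established there in the sense that the feedback performs at least as well as every admissible control. Its moments are not examined, and Section 4 shows that $u^*\in\U$ does not follow from $\hR\ge\delta$.
\end{Remark}

\begin{Remark}
For Gaussian $Y$, the bound $\hR\ge\delta$ holds only if $\varphi=0$ a.e.\ on $[0,T]$. Then \eqref{SRE} reduces to the classical Riccati ordinary differential equation, $K$ is bounded and independent of $y$, and $u^*\in\U$. In all other Gaussian cases $\tR(T)=(R(T)+D(T)^2G)M(T,y)$ is not bounded away from zero, so $\tR^{-1}$ cannot be bounded. Theorem \ref{main} still gives existence, the feedback and the value. We make no claim there about uniqueness for \eqref{SRE} or higher moments of $u^*$.
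\end{Remark}

\section{An example}

This section is not needed for the proof. It shows that the supremum need not be attained inside $\U$, even if $\hR\ge\delta(y)$ for every $y$.

Take $A=B=C=Q=0$ and $D=R=G=x_0=1$. Let $\gamma$ be the standard normal density, and set
\[
\xi=\int_0^T(T-s)^{-1/4}dW(s),\qquad m(t,y)=1+\tfrac12\sin y\;\E[\sin\xi\,|\,\F_t].
\]
Define $Y$ by applying the quantile function of the density $\gamma(y)m(T,y)$ to a uniform variable built from $W(T_0)-W(T)$. Then (A1) holds with $M=\gamma m$, and $\hR\ge\gamma(y)/2$.

Here $dx^*=u^*dW$, and $p=Px^*$ is a martingale with integrand $\Lambda x^*+Pu^*=-Mu^*$ and terminal value $M(T,y)x^*(T)$. Therefore
\[
x^*(t)\,m(T,y)-\frac{p(t)}{\gamma(y)}=-\int_t^Tmu^*dW-m(T,y)\int_t^Tu^*dW .
\]
Suppose that $\sup_t\E|u^*(t,Y)|^2<\infty$. Since $\frac12\le m\le\frac32$, the right side has second moment $O(T-t)$ under $\mu=\mathbb P\otimes\mathcal N(0,1)$. Consequently,
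\[
\E_\mu\big[x^*(t)^2\sin^2y\;\mathrm{Var}(\sin\xi\,|\,\F_t)\big]=O(T-t).
\]
Given $\F_t$, the variable $\xi$ is normal with variance $2\sqrt{T-t}$. Hence $\mathrm{Var}(\sin\xi\,|\,\F_t)/(2\sqrt{T-t})\to\cos^2\xi$ a.s.\ as $t\uparrow T$. Fatou's lemma gives $\E_\mu[x^*(T)^2\sin^2y\,\cos^2\xi]=0$, which contradicts $x^*(T)>0$. So no version of $u^*$ lies in $\U$, and by \eqref{gap} there is no maximizer in $\U$.

\section{Concluding remarks}

In the scalar insider LQ problem, the orthogonality relation \eqref{key} yields the bound on the Riccati solution, the Riccati equation, the feedback and the value. The proof of Lemma \ref{transfer} uses linearity only to solve an It\^o equation. When $Y$ has a positive conditional density, it therefore also gives existence and uniqueness of solutions of the form $x(t,Y)$ for forward equations with Lipschitz coefficients of linear growth. In that setting it replaces the flow transformation in the appendix of \cite{YS}, and it requires no differentiability of the control in time.

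\end{document}
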